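# A Spectrally Optimal Generalized Krylov Subspace Method for Reconstruction with Gradient-Driven Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-driven denoisers turn compressed sensing MRI reconstruction into the minimization of a least-squares term plus a smooth nonconvex regularizer, possibly over a convex set. Products with the forward operator dominate the cost. We determine how many are needed for every list of singular values $\sigma_i$. Let $L$ be the smoothness constant of the regularizer, $\Delta$ the initial cost gap, $\varepsilon$ the stationarity tolerance, and $T=\lceil L\Delta/\varepsilon^2\rceil$. With a convex constraint, the optimal number of oracle calls is, up to absolute constants, $T$ plus the number of indices with $\sigma_i>\sqrt L\max(1,i/T)$. Without a constraint, the answer changes. Deal the squared singular values above $L$ cyclically into $T$ piles. The optimal number is then $T$ plus the sum of the conjugate gradient iteration counts of the piles, up to one logarithmic factor. A single generalized Krylov subspace method attains both bounds with $O(T)$ denoiser calls and no spectral information. The lower bounds cover all deterministic algorithms when the operator has a large null space and $\varepsilon$ is moderately small.

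## I. Introduction

An accelerated magnetic resonance imaging (MRI) scan collects too few Fourier samples to determine the image, so reconstruction needs a prior. A gradient-driven denoiser [2], [3] supplies the prior as a learned energy $f$. The image is obtained from

$$\min_{x\in\mathcal C}\;F(x)=\tfrac12\|Ax-y\|^2+f(x). \tag{1}$$

Here $A\in\mathbb C^{M\times N}$ is the forward operator, $y$ is the data, and $\mathcal C$ is closed and convex. The function $f$ is generally nonconvex and has an $L$-Lipschitz gradient. We call a multiplication by $A$ or its adjoint $A^*$ a *product*, and an evaluation of $f$ and $\nabla f$ a *denoiser call*.

Products are expensive for multi-coil and non-Cartesian acquisitions. Hong, Villa and Fessler [1] therefore proposed a generalized Krylov subspace method (GKSM), which stores its products and reuses them after each denoiser call. They observed large savings. Their guarantees of stationarity and their cost rates, however, apply only after the method switches to the full image space.

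General nonconvex theory does not account for these savings. Let $\Delta>0$ bound the initial cost gap, let $\varepsilon$ be the tolerance, and put

$$\mu_i=\sigma_i(A)^2/L,\qquad \kappa=1+\mu_1,\qquad T=\lceil L\Delta/\varepsilon^2\rceil .$$

The $\mu_i$ are in decreasing order and are zero beyond the rank. The best general bound we know is $O(T\sqrt\kappa)$ gradient evaluations [4]. It uses only the largest singular value.

This paper asks how many products (1) requires when $A$ has given singular values, and whether reusing a subspace achieves that number. The contributions are the following.

- We give a GKSM whose subspace lies in the data space. It reaches stationarity for every $\mathcal C$ without a switch to the full space.
- For constrained problems, we determine the deterministic oracle complexity up to absolute constants, for every singular spectrum. Only the decay of the spectrum matters.
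- For unconstrained problems, we determine it within a factor $O(\log 2\kappa)$. It is governed by conjugate gradients (CG) on the spectrum thinned by a factor $T$.

Section II reviews Krylov methods and related work. Section III describes the method, Section IV states the results, and Section V gives examples. The proofs are in the appendices. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

## II. Preliminaries on Krylov Subspace Methods

For a finite set $\Lambda\subset(0,\infty)$, define

$$d(\Lambda)=\min\{\deg q:\ q\in\mathbb R[x],\ q(0)=1,\ |q|\le\tfrac12\text{ on }\Lambda\}, \tag{2}$$

so that $d(\emptyset)=0$. This is the worst-case number of CG iterations needed to halve the energy norm of the error for a matrix with spectrum $\Lambda$ [5]. A companion quantity is the Lebesgue function at the origin of a set $\Theta=\{\theta_1,\dots,\theta_k\}$:

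$$\mathcal L(\Theta)=\sum_i|c_i|,\qquad c_i=\prod_{j\ne i}\frac{\theta_j}{\theta_j-\theta_i}. \tag{3}$$

A single linear system is well understood. Krylov information is optimal among deterministic methods up to a constant factor [6]. The effects of outliers and of the eigenvalue distribution are analyzed in [7] and [8]. Lower bounds for randomized methods, in terms of the condition number and the number of outliers, appear in [9]. Liu et al. [10] exploit eigenvalue decay for quadratics and for objectives with Lipschitz Hessians. They need decay of the full Hessian, which a learned regularizer need not have.

Reusing a Krylov subspace across right-hand sides is a classical idea [11], [12]. Generalized Krylov subspaces carry it over to regularized inverse problems [13]. Pasha, de Sturler and Kilmer [14] recently proved convergence of a variant with bounded subspace dimension. We know of no published upper and lower bounds for (1) that match for each spectrum.

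We borrow several tools. The weights in Algorithm 1 are those of minimal residual smoothing [15]. That orthogonal gradients yield acceleration is known from subspace methods for convex optimization [16]. Combining potential theory with constraints on Ritz values follows [8], and the sum of Green function maxima in Appendix D is the Parreau–Widom sum. The lower bound uses a resisting oracle [6], the chain function of Carmon et al. [17], and a Jacobi matrix construction as in [18]. Quadratic chains were inserted between nonconvex links in [17] and [19].

## III. Proposed Method

Restricting the image to a subspace can fail under a constraint. Take $A=I_2$, $f=0$, $y=(4,2)$, and $\mathcal C=\{\|x\|_\infty\le1\}$. Start the subspace iteration of [1] at zero with scalar Hessian approximations. Every residual is a multiple of $y$, so the subspace never grows, and it misses the unique stationary point $(1,1)$. We therefore project the data instead.

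### A. The Reduced Problem

For an anchor $z\in\mathcal C$, set

$$\bar f_z(x)=f(z)+\Re\langle\nabla f(z),x-z\rangle+\tfrac L2\|x-z\|^2,\qquad Q_z(x)=\tfrac12\|Ax-y\|^2+\bar f_z(x).$$

Smoothness of $f$ gives $F\le Q_z$, with equality at $z$. For a subspace $\mathcal U\subset\mathbb C^M$ with orthogonal projector $\Pi$, define

$$Q_z^{\mathcal U}(x)=\tfrac12\|\Pi(Ax-y)\|^2+\bar f_z(x)\le Q_z(x),$$

$$x=\arg\min_{\mathcal C}Q_z^{\mathcal U},\quad \ell=Q_z^{\mathcal U}(x),\quad u=\Pi(Ax-y),\quad r=(I-\Pi)(Ax-y). \tag{4}$$

Unsubscripted symbols $\ell,u,r$ refer to the current anchor and subspace. We call $G>0$ *valid* if $\min_{\mathcal C}Q_z-\ell\le G$. Finally, let $H=I+AA^*/L$ and $\|w\|_H^2=w^*Hw$.

**Algorithm 1: $\mathrm{Round}(G)$.** Set $p_{-1}=0$. For $j=0,1,\dots$:

1. Compute $x_j,\ell_j,u_j,r_j$ by (4) for the current subspace $\mathcal U_j$. If $r_j=0$, return $\bar x=x_j$.
2. Set $s_j=\sum_{i\le j}\|r_i\|^{-2}$. If $Gs_j\ge10$, return $\bar x=s_j^{-1}\sum_{i\le j}\|r_i\|^{-2}x_i$.
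3. Let $p_j$ be $r_j/\|r_j\|$ minus its $H$-orthogonal projection onto $\mathcal U_j$.
4. Expand the subspace to $\mathcal U_{j+1}=\mathcal U_j+\operatorname{span}\{r_j,Hp_{j-1}\}$.

Each expansion increases the dimension, so a round terminates. The subspace is kept between rounds.

**Algorithm 2: Data-space GKSM.** Given $z\in\mathcal C$, $L$ and $\varepsilon$, set $\delta=\varepsilon^2/(25L)$ and $\mathcal U=\operatorname{span}\{Az-y\}$.

1. Call the denoiser at $z$. Set $G=\max\{Q_z(z)-\ell,\delta\}$.
2. Repeat $\bar x\leftarrow\mathrm{Round}(G)$ and $G\leftarrow G/2$, until $G\le\delta$.
3. If $Q_z(z)-Q_z(\bar x)\ge\delta$, set $z\leftarrow\bar x$ and go to step 1.
4. Take $x,r$ from (4). If $\|A^*r\|\le\varepsilon/5$, output $x$. Otherwise run $\mathrm{Round}(G)$, halve $G$, and repeat this step.

### B. Discussion

We store an orthonormal basis of $\mathcal U$ and its image under $A^*$. The minimization in (4) then needs no products, and each iteration of Algorithm 1 needs at most four.

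For $\mathcal C=\mathbb C^N$, the reduced problem is a linear system of order $\dim\mathcal U$. In general it is a convex problem involving only stored vectors and $\mathcal C$. As in [1], we assume exact arithmetic and exact solutions of reduced problems. Our bounds count products and denoiser calls, and exclude arithmetic on stored vectors.

## IV. Complexity Analysis

We give two definitions and one assumption, then four lemmas and the two main theorems.

**Definition 1.** A point $x\in\mathcal C$ is *$\varepsilon$-stationary* if $\operatorname{dist}(0,\nabla F(x)+N_{\mathcal C}(x))\le\varepsilon$, where $N_{\mathcal C}$ is the normal cone.

**Definition 2.** For an integer $s\ge1$, form the piles $\Lambda_t=\{\mu_i:\mu_i>1,\ i\equiv t\pmod s\}$, $1\le t\le s$. Set

$$P_s=\#\{i:\ \mu_i>\max(1,i^2/s^2)\},\qquad D_s=\sum_{t=1}^s d(\Lambda_t).$$

**Assumption 1.** The function $f$ is bounded below, $\nabla f$ is $L$-Lipschitz, and the starting point $z$ satisfies $F(z)-\inf_{\mathcal C}F\le\Delta$.

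**Lemma 1 (One round).** *A round started with a valid $G$ satisfies:*

1. $\|r_0\|^2\le2\kappa G$;
2. *on return, $Q_z(\bar x)-\ell\le G/2$;*
3. *$\sum_j\|p_j\|_H^{-1}\le\sqrt{20}$, where the sum runs over its expansions.*

**Lemma 2 (Outer loop).** *Under Assumption 1, Algorithm 2 outputs an $\varepsilon$-stationary point. It uses at most $25T+1$ denoiser calls and $C(T+\log\kappa)$ rounds, each started with a valid $G$.*

**Lemma 3 (Ritz values).** *Let $\mathcal C=\mathbb C^N$. Consider $K$ consecutive rounds with valid parameters, starting from a subspace of dimension at most one. There are finite sets $\Theta_1,\dots,\Theta_K\subset(1,\kappa]$ such that round $t$ has at most $|\Theta_t|+42$ iterations, $\mathcal L(\Theta_t)\le5\kappa^{42}$, and every interval $I\subset(1,\infty)$ satisfies*

$$\sum_t|\Theta_t\cap I|\le\#\{i:\mu_i\in I\}+3K+1 .$$

**Lemma 4 (Packing).** *Let $\Lambda,\Theta_1,\dots,\Theta_K\subset(1,\kappa]$ be finite, with $\mathcal L(\Theta_t)\le5\kappa^{42}$. Suppose that $\sum_t|\Theta_t\cap I|\le B$ for every interval $I$ disjoint from $\Lambda$. Then*

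$$\sum_t|\Theta_t|\le B+C(B+K)\,d(\Lambda)\log2\kappa .$$

Lemma 3 says that all rounds together draw on one copy of the spectrum, up to an error of $O(K)$ in each interval. Lemma 4 converts this into an iteration count.

**Theorem 1 (Upper bounds).** *Let Assumption 1 hold and let $T\ge\log\kappa$. For every $A$ and every closed convex $\mathcal C$, Algorithm 2 finds an $\varepsilon$-stationary point with at most $25T+1$ denoiser calls and at most*

$$C\,(T+P_T)$$

*products. If $\mathcal C=\mathbb C^N$, the number of products is also at most*

$$C\,(T+D_T\log2\kappa).$$

For the lower bounds, fix the size and the singular values of $A$, and let $N_0=\dim\ker A$. An *instance* is a problem (1) whose operator has this size and these singular values, with a starting point satisfying Assumption 1. A method knows the singular values, $y$, $\mathcal C$, $L$, $\Delta$, $\varepsilon$ and the starting point. It accesses the operator and $f$ through products and denoiser calls at arbitrary vectors. All other computation is free.

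**Theorem 2 (Lower bounds).** *Let $T\ge4000$. Suppose a deterministic method finds an $\varepsilon$-stationary point of every instance with at most $n$ products and $m$ denoiser calls.*

*(a) Let $\mathcal C=\mathbb C^N$. If $N_0\ge T$, then $m\ge cT$ and $n+m\ge cD_T$. If $N_0\ge T+m$, then also $n\ge cD_T$.*

*(b) Let $\mathcal C$ be the support constraint that the last $P_T$ entries vanish. Then (a) holds with $P_T$ in place of $D_T$ and $N_0-P_T$ in place of $N_0$.*

Under the hypotheses of both theorems, the optimal total number of calls is therefore:

| Constraint | Lower bound | Algorithm 2 |
|---|---|---|
| worst case over convex $\mathcal C$ | $c(T+P_T)$ | $C(T+P_T)$ |
| none | $c(T+D_T)$ | $C(T+D_T\log2\kappa)$ |

The number of denoiser calls is optimal in both cases. Since $P_T\le T\sqrt\kappa$, Theorem 1 is never worse in order than the bound from [4].

The proof also covers restarts, which [1] left for future work. Replace $\mathcal U$ by $\operatorname{span}\{u\}$ after every $s\le T$ rounds. By (5) below this leaves $\ell$ unchanged, so Lemmas 1 and 2 still hold. By (10), the restarted method stores $O(s+P_s)$ vectors and uses $O((T/s)(s+P_s))$ products.

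## V. Examples

### A. Decaying Singular Values

Suppose $\mu_i=\mu_1i^{-\alpha}$ with $\alpha>0$, until these values drop below one. Then $T+P_T$ has order $T+(\kappa T^2)^{1/(2+\alpha)}$. The exponent $\alpha=1/2$ is that of the planar Radon transform, a model for radial sampling. It gives $T+\kappa^{2/5}T^{4/5}$ in place of $\kappa^{1/2}T$.

### B. Clustered Singular Values

In single-coil Cartesian sampling, $H$ is a multiple of the identity. Without a constraint, each round needs at most one expansion, and the cost is $O(T)$. For the same singular values with $\mu_1>1$, the quantity $P_T$ has order $\min(M,T\sqrt\kappa)$. A constraint can thus increase the complexity by a factor of order $\sqrt\kappa$.

More generally, suppose all but $p$ of the $\mu_i>1$ lie in $[\kappa/2,\kappa]$. For a pile with $p_t$ exceptions, place a root at each exception and multiply by $(1-x/\kappa)^{1+p_t\lceil\log_2\kappa\rceil}$. This shows $D_T\le T+Cp\log2\kappa$, whatever the size of the cluster.

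### C. The Logarithm Is Sometimes Necessary

Let the nonzero $\mu_i$ take the values $1$ and $\nu(1+j/k)$, $0\le j\le k$, each $T$ times. Here $\nu$ is large and $k=\lfloor c\log\nu\rfloor$. The polynomial $1-x/(2\nu)$ shows that $D_T=T$.

Suppose $q$ has degree at most $k$ and is bounded by $1/2$ at the $k+1$ large values. Lagrange interpolation gives $|q(1)-q(0)|\le C^k/\nu<1/2$ when $c$ is small. Now apply Theorem 2(a) with $L/2$ in place of $L$. The smallest value enters the piles, so each pile has $d>k$. For large $T$ and $N_0$, every deterministic method therefore needs $cT\log\kappa$ calls. Together with the Cartesian example, this shows that both ends of the unconstrained range occur.

## VI. Conclusion

The singular values of the forward operator determine the deterministic complexity of (1), up to constants with a constraint and up to one logarithm without. One generalized Krylov subspace method attains both bounds. The lower bounds treat the operator as a black box with known singular values, so they do not exclude gains from explicit structure. Whether they hold for randomized methods on every spectrum remains open.

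## Appendix A: Proof of Lemma 1

Define the dual function

$$\phi(w)=\min_{x'\in\mathcal C}\{\bar f_z(x')+\Re\langle w,Ax'-y\rangle\}-\tfrac12\|w\|^2\le\min_{\mathcal C}Q_z .$$

By its optimality condition, the point $x$ in (4) attains the minimum defining $\phi(u)$. Hence $\phi(u)=\ell$. For every $w$,

$$\ell+\Re\langle r,w\rangle-\tfrac12\|w\|_H^2\le\phi(u+w)\le\ell+\Re\langle r,w\rangle-\tfrac12\|w\|^2. \tag{5}$$

The right inequality follows by inserting $x'=x$. The left follows from the $L$-strong convexity of $\bar f_z$, and it is an equality when $\mathcal C=\mathbb C^N$. Since $r\perp\mathcal U$, the vector $u$ maximizes $\phi$ on $\mathcal U$.

Taking $w=r_0/\kappa$ in (5) proves claim 1.

For claim 3, note that $p_j\in\mathcal U_{j+1}$ and $\langle r_j,p_j\rangle=\|r_j\|$. Optimizing (5) along $p_j$ gives

$$\|r_j\|^2/\|p_j\|_H^2\le2(\ell_{j+1}-\ell_j).$$

The right sides sum to at most $2G$. If $k$ is the last expansion, then $Gs_k<10$. Cauchy–Schwarz gives $\sum_j\|p_j\|_H^{-1}\le\sqrt{2Gs_k}<\sqrt{20}$.

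Claim 2 is immediate if the round ends with $r_j=0$. Otherwise, let $\bar u$ and $\bar r$ be the averages of the $u_i$ and $r_i$ with the weights that define $\bar x$. The $r_i$ are orthogonal to each other and to $u_0$. Thus $\|\bar r\|^2=1/s_j\le G/10$ and $\bar r\perp u_0$. Applying (5) at $u_i$ with $w=u_0-u_i$ gives $\|u_i-u_0\|^2\le2(\ell_i-\ell_0)\le2G$. Since $A\bar x-y=\bar u+\bar r$, convexity yields

$$Q_z(\bar x)\le\ell_j+\Re\langle\bar u-u_0,\bar r\rangle+\tfrac12\|\bar r\|^2\le\ell_j+\frac G{\sqrt5}+\frac G{20}\le\ell_j+\frac G2.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

Step 1 sets a valid $G$, and Lemma 1 preserves validity. After step 2 we have $Q_z(\bar x)-\ell\le\delta$.

*Changes of anchor.* Suppose step 3 accepts $\bar x$, with $\eta=Q_z(z)-Q_z(\bar x)\ge\delta$. Then $F$ decreases by at least $\eta$. The numbers $\eta/\delta$ therefore sum to at most $25T$, which bounds the denoiser calls.

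Let $x$ be given by (4) just before the change. Strong convexity of $Q_z^{\mathcal U}$ gives

$$\tfrac L2\|\bar x-x\|^2\le\delta,\qquad\tfrac L2\|z-x\|^2\le\eta+\delta,$$

so $L\|\bar x-z\|^2\le12\eta$. Moving the anchor adds the same affine function to $Q_z$ and $Q_z^{\mathcal U}$. Its gradient $e$ satisfies $\|e\|\le2L\|\bar x-z\|$. By strong convexity again, the next value of $G$ is at most

$$\delta+\Re\langle e,\bar x-x\rangle+\frac{\|e\|^2}{2L}\le2\delta+\frac{\|e\|^2}L\le50\eta .$$

The next execution of step 2 has at most $1+\log_2(50\eta/\delta)\le7\eta/\delta$ rounds. These executions total at most $175T$ rounds.

*The first anchor.* Initially $Az-y\in\mathcal U$, so $Q_z^{\mathcal U}(z)=F(z)$. Put $G_0=F(z)-\ell$. Then $\frac L2\|x-z\|^2\le G_0$, and for $\tau\in[0,1]$,

$$Q_z(z+\tau(x-z))\le F(z)-\tau G_0+\tau^2\kappa G_0 .$$

Taking $\tau=1/(2\kappa)$ gives $G_0\le4\kappa\Delta$. The first execution of step 2 thus has at most $1+\log_2(100\kappa T)$ rounds.

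*The last anchor.* In step 4 we have $Q_z(z)-\ell\le2\delta$, so $2L\|x-z\|\le4\sqrt{L\delta}=4\varepsilon/5$. The optimality condition of (4) gives

$$A^*r+\nabla f(x)-\nabla f(z)-L(x-z)\in\nabla F(x)+N_{\mathcal C}(x).$$

Hence the output is $\varepsilon$-stationary. By Lemma 1, $\|A^*r\|^2\le2\kappa^2LG$. The test succeeds once $G\le\delta/(2\kappa^2)$, which takes at most $2+2\log_2\kappa$ rounds. $\blacksquare$

## Appendix C: Proof of Lemma 3

A round without expansions is assigned the empty set. Consider a round with expansions $j=0,\dots,k$. Let $S$ be the Schur complement of $H$ on $\mathcal U_0^\perp$, that is, the inverse of the compression of $H^{-1}$. Then $I\preceq S\preceq\kappa I$.

The function $\phi$ is now quadratic, with Hessian $-H$ and gradient $r_j$ at $u_j$. Thus $H(u_{j+1}-u_j)=r_j-r_{j+1}$. By induction, $u_{j+1}-u_j$ is a nonzero multiple of $p_j$, and $\mathcal U_{j+1}=\mathcal U_j+\operatorname{span}\{r_j\}$.

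Let $a_j$ be the projection of $u_{j+1}-u_j$ onto $\mathcal U_0^\perp$. Then

$$Sa_j=r_j-r_{j+1},\qquad\|a_j\|_S^2=2(\ell_{j+1}-\ell_j), \tag{6}$$

and $a_0,\dots,a_j$ is an $S$-orthogonal basis of $\operatorname{span}\{r_0,\dots,r_j\}$. So the round is CG applied to $S$.

In the basis of normalized residuals $r_0,\dots,r_k$, the compression of $S$ is an irreducible tridiagonal matrix $\hat J$. Let $J$ be its leading $k\times k$ block, with distinct eigenvalues $1+\theta_i$. Assign to the round the set $\Theta=\{\theta_i:\theta_i>1\}$. The next two estimates are needed only for $k\ge1$.

*Small Ritz values.* Telescoping (6) gives $\langle r_i,a_j\rangle=\|a_j\|_S^2$ for $i\le j$. Hence $\|a_j\|^2=s_j\|a_j\|_S^4$, and

$$\operatorname{tr}J^{-1}=\sum_{j<k}\frac{\|a_j\|^2}{\|a_j\|_S^2}\le2Gs_k<20 .$$

Fewer than $40$ of the $\theta_i$ are at most one. The round therefore has $k+2\le|\Theta|+42$ iterations.

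*The Lebesgue function.* The corner entry of $(J-\zeta I)^{-1}$ is a constant divided by $\det(J-\zeta I)$. Let $v_i$ be the unit eigenvectors of $J$. Comparing residues gives

$$\prod_{j\ne i}\frac{1+\theta_j}{|\theta_j-\theta_i|}=\frac{|v_i(1)v_i(k)|}{(1+\theta_i)\,|(J^{-1})_{k1}|}.$$

The Lanczos residual formula reads $\|r_k\|=|\hat J_{k+1,k}|\,|(J^{-1})_{k1}|\,\|r_0\|$. The displayed products therefore sum to at most

$$\kappa\|r_0\|/\|r_k\|\le\kappa\sqrt{2\kappa Gs_k}\le5\kappa^{3/2}.$$

Each factor is at least $1/\kappa$. Deleting the factors with $\theta_j\le1$, and replacing $1+\theta_j$ by $\theta_j$ in the others, gives $\mathcal L(\Theta)\le5\kappa^{42}$.

*Counting.* Let $S'$ be the Schur complement for the next round. It is also the Schur complement of $\hat J$ in $S$. By (6), $S$ couples $\operatorname{span}\{r_0,\dots,r_k\}$ to its orthogonal complement only through $r_k$ and $r_{k+1}$. Hence $S-(\hat J\oplus S')$ has rank at most two.

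Let $n(\cdot)$ count eigenvalues in $1+I$. By interlacing, a rank-one Hermitian change or a compression of codimension one alters this count by at most one. Thus

$$n(J)+n(S')\le n(S)+3 .$$

For the first round, interlacing for $H^{-1}$ gives $n(S)\le n(H)+1$. Summing over the rounds completes the proof. $\blacksquare$

## Appendix D: Proof of Lemma 4

The claim is trivial for empty $\Lambda$. Let $d=d(\Lambda)\ge1$. Then $\Lambda$ has at least $d$ points, and the polynomial $(1-x/\kappa)^{\lceil\kappa\rceil}$ shows that $d\le2\kappa$.

*Step 1: a set of $d$ bands.* The real polynomials of degree at most $d$ with $q(0)=1$ and $|q|\le1$ on $\Lambda$ form a compact family. The minimum over this family of $\max_{\Lambda\cup\{a\}}|q|$ is continuous in $a$. It equals one at $a=0$ and is at most $1/2$ at $a=\min\Lambda$. Choose $a\in(0,\min\Lambda]$ where it equals $1/2$.

By the alternation theorem, the minimizer $q$ takes the values $\pm1/2$ alternately at $d+1$ points of $\Lambda\cup\{a\}$. Consequently,

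$$E=\{x\in\mathbb R:|q(x)|\le\tfrac12\}=E_1\cup\dots\cup E_d,\qquad\Lambda\subset E\subset(0,\kappa].$$

The $E_j$ are nondegenerate intervals with disjoint interiors, ordered from left to right. For $|b|<1/2$, each contains one zero of $q-b$.

*Step 2: Green functions.* We use the following facts [20]. Let $\Omega$ be a finite union of nondegenerate compact intervals, with equilibrium measure $\nu$. The function

$$\mathcal G(w)=\int\log|w-w'|\,d\nu(w')-\log\operatorname{cap}\Omega$$

is continuous, nonnegative, and zero on $\Omega$. It decreases when $\Omega$ is enlarged. Differentiation shows that it is concave on each complementary real interval, decreasing to the left of $\Omega$, and increasing to the right.

Apply this to $\Omega_j=\{1/x:x\in E_1\cup\dots\cup E_j\}$. Let $\omega_j$ be the image of its equilibrium measure under $w\mapsto1/w$. Put $g_j(\theta)=\mathcal G_j(1/\theta)$ and $\gamma_j=\mathcal G_j(0)$. Then

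$$\int\log|1-x/\theta|\,d\omega_j(x)=g_j(\theta)-\gamma_j . \tag{7}$$

We drop the index when $j=d$. Summing (7) over the zeros of $q$ gives $-d\gamma=\int\log|q|\,d\omega\le-\log2$. Hence $\gamma\ge(\log2)/d$.

Next, write $q(x)-b=(1-b)\prod_i(1-x/\zeta_i)$ with $\zeta_i\in E_i$. On $E_1\cup\dots\cup E_j$, the factors with $i>j$ lie in $[0,1]$. By (7),

$$\int\log|q-b|\,d\omega_j\le\log(1-b)-j\gamma_j .$$

Average over $b\in(-\frac12,\frac12)$. The integral of $\log|\cdot|$ over any interval of length one is at least $-1-\log2$, and $\log(1-b)$ has negative average. Thus $\gamma_j\le2/j$.

For $j\ge1$, let $I_j$ be the possibly empty gap of $E$ immediately to the right of $E_j$. Let $I_0=(0,\min E)$. We obtain

$$g\le g_j\le\gamma_j\le2/j\ \text{ on }I_j,\qquad g\le2+\log\kappa\ \text{ on }I_0\cap(1,\infty), \tag{8}$$

where the second bound follows from (7). The function $g$ decreases on $I_0$, is unimodal on the bounded gaps, and increases on $I_d$. Its total upward variation on $(0,\infty)$ is therefore at most

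$$V=\sum_{j\le d}2/j\le2+2\log2\kappa .$$

*Step 3: one set.* Let $\Theta$ be a nonempty $\Theta_t$ and put $\chi(x)=\prod_{\theta\in\Theta}(1-x/\theta)$. Partial fractions give $1/\chi=\sum_ic_i/(1-x/\theta_i)$, with $c_i$ as in (3). Separating signs, write

$$1/\chi=\mathcal L(\Theta)\,(h_+-h_-).$$

Each $h\in\{h_+,h_-\}$ is a sum of positive multiples of functions $1/(1-x/\theta_i)$, with $h(0)\le1$.

For $0<b<1$, the function $h+b$ has one zero $\xi_i$ to the right of each of its poles $\theta_i$, before the next pole if there is one. These are all its zeros. By (7),

$$\int\log|h+b|\,d\omega=\log(h(0)+b)+\sum_i\big(g(\xi_i)-g(\theta_i)\big)\le\log2+V .$$

For real $v$ we have $\int_0^1\log|v+b|\,db\ge\log(1+|v|)-3$. For $|v|\le2$ this follows from the bound $-1-\log2$ above. For $|v|>2$ it follows from $|v+b|\ge(1+|v|)/3$. Averaging over $b$ therefore gives $\int\log(1+|h|)\,d\omega\le V+4$.

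Since $|h_+-h_-|\le(1+|h_+|)(1+|h_-|)$, another use of (7) yields

$$\gamma|\Theta|=\sum_{\theta\in\Theta}g(\theta)+\int\log\frac1{|\chi|}\,d\omega\le\sum_{\theta\in\Theta}g(\theta)+\log\mathcal L(\Theta)+2V+8 . \tag{9}$$

*Step 4: all sets.* The function $g$ vanishes on $E$, and each gap holds at most $B$ points in total. Summing (9) and using (8),

$$\frac{\log2}d\sum_t|\Theta_t|\le B(2+\log\kappa+V)+K\big(\log(5\kappa^{42})+2V+8\big).$$

The right side is at most $C(B+K)\log2\kappa$. $\blacksquare$

## Appendix E: Proof of Theorem 1

Consider $K$ consecutive rounds starting from a subspace of dimension at most one. We show that, for every integer $s\ge1$, their total number of iterations is at most

$$C(1+K/s)(s+P_s), \tag{10}$$

and, when $\mathcal C=\mathbb C^N$, at most

$$C(1+K/s)(s+D_s\log2\kappa). \tag{11}$$

The theorem then follows from Lemma 2 with $s=T$.

*Proof of (10).* Number the expansions consecutively across rounds, and put $\pi_i=\|p_i\|_H^2$. We have $p_i\in\mathcal U_{i+1}$ and $Hp_i\perp\mathcal U_i$, so the $p_i$ are $H$-orthogonal. Also, $\pi_i=\langle r_i,Hp_i\rangle/\|r_i\|\le\|Hp_i\|$.

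Set aside the last expansion of each round. Each remaining one satisfies $Hp_i\in\mathcal U_{i+2}$. Among the remaining indices of one parity, the vectors $Hp_i$ are therefore orthogonal. Bessel's inequality in the $H$ inner product gives, summing over these indices,

$$\sum_i\frac{(Hp_i)(Hp_i)^*}{\pi_i}\preceq H .$$

The nonzero eigenvalues of the left side are $\|Hp_i\|^2/\pi_i\ge\pi_i$. With $P=P_s$, it follows that at most $2P$ of the remaining $\pi_i$ exceed $1+\mu_{P+1}$.

By Lemma 1, the number of the others is at most $K\sqrt{20(1+\mu_{P+1})}$. The definition of $P_s$ gives $\mu_{P+1}\le(1+P/s)^2$. The total number of iterations is thus at most $2K+2P+7K(1+P/s)$.

*Proof of (11).* Choose a pile $\Lambda$ with $d(\Lambda)\le D_s/s$. The $\mu_i$ in an interval have consecutive indices. An interval in $(1,\infty)$ that misses $\Lambda$ therefore contains at most $s-1$ of them. Apply Lemma 3, and then Lemma 4 with $B=s+3K$. $\blacksquare$

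## Appendix F: Proof of Theorem 2

Put $k_0=\lfloor T/4000\rfloor\ge T/8000$. All instances below have $y=0$ and starting point zero. In Steps 1–4 we may assume $D_T>0$ in case (a) and $P_T>0$ in case (b).

*Step 1: one link.* Let $\Theta\subset[1,\infty)$ have $d\ge1$ points, with $\mathcal L(\Theta)\le2$. We construct a real upper bidiagonal $d\times(d+1)$ matrix $B$ with squared singular values $L\Theta$, whose unit null vector has equal first and last entries of size at least $1/\sqrt3$.

Let $Z=\operatorname{diag}(0,\theta_1,\dots,\theta_d)$ and $\beta=(1+\mathcal L(\Theta))^{-1/2}$. Define the unit vectors

$$v=\beta\big(1,(\sqrt{|c_i|})_i\big),\qquad v'=\beta\big(1,(-\operatorname{sign}(c_i)\sqrt{|c_i|})_i\big).$$

For $\deg q<d$, Lagrange interpolation gives $\langle v',q(Z)v\rangle=\beta^2\big(q(0)-\sum_ic_iq(\theta_i)\big)=0$. So the Lanczos basis generated by $Z$ and $v$ can be taken to end with $v'$.

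In this basis $LZ$ is tridiagonal and positive semidefinite. Its null vector has both end entries equal to $\beta\ge1/\sqrt3$. Its leading $d\times d$ block is thus positive definite, and Cholesky factorization writes the whole matrix as $B^*B$ with $B$ as required.

*Step 2: the operator.* In case (a), take the $k_0$ piles with the largest $d(\Lambda_t)$, and discard any empty ones. On a pile with $d(\Lambda_t)=d$, the best polynomial of degree at most $d-1$ with $q(0)=1$ has maximum modulus $\eta>1/2$. It alternates on a set $\Theta_t$ of $d$ points. The coefficients $c_i$ also alternate in sign, so interpolation at zero gives $\eta\,\mathcal L(\Theta_t)=1$. Step 1 therefore applies.

Let $\hat B=B_1\oplus\dots\oplus B_k$ be the resulting matrix, where $k\le k_0$. It has $D\ge k_0D_T/T$ rows.

In case (b), put $\rho=\max(1,P_T/T)$ and $d=\lfloor(\rho+1)/2\rfloor\ge\rho/3$. If $d=1$, take $\Theta=\{1\}$. Otherwise let $\Theta$ consist of the $d$ extremal points of the Chebyshev polynomial of degree $d-1$ on $[1,\rho^2]$. Then

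$$\mathcal L(\Theta)=\cosh\Big((d-1)\log\frac{\rho+1}{\rho-1}\Big)\le\cosh1<2 .$$

Let $\hat B$ be the direct sum of $k=\min(k_0,P_T)$ copies of this link. It has $D=kd$ rows, with $cP_T\le D\le P_T$.

Since $\mu_i>\rho^2$ for $i\le P_T$, the tridiagonal matrix $\operatorname{diag}(\sigma_1^2,\dots,\sigma_D^2)-\hat B\hat B^*$ is positive definite. Write it as $\hat E\hat E^*$ with $\hat E$ lower bidiagonal. The matrix $[\hat B\ \ \hat E]$ has singular values $\sigma_1,\dots,\sigma_D$. Place $\hat E$ in constrained columns.

In both cases, place $\hat B$ in unconstrained columns, which we call the *chain*. Put the unused nonzero singular values in a diagonal block on other rows and other unconstrained columns, and fill the rest with zeros. This gives an $M\times N$ matrix $\hat A$ with the prescribed singular values.

Call the unconstrained zero columns *spare*. There are at least $N_0-k_0$ of them in case (a), and at least $N_0-P_T-k_0$ in case (b).

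*Step 3: the regularizer.* Let $\Psi(b)$ equal $0$ for $b\le0$, $3b^2-2b^3$ on $[0,1]$, and $1$ for $b\ge1$. Put $\Phi(a)=\Psi((a+4)/8)$ and

$$\psi(b,a)=\Psi(-b)\Phi(-a)-\Psi(b)\Phi(a).$$

Direct differentiation shows the following:

- $|\psi|\le1$, $\nabla\psi$ is $7$-Lipschitz, and $\nabla\psi(0,a)=0$.
- $-3/2\le\partial_b\psi\le0$ and $-3/16\le\partial_a\psi\le0$.
- $\partial_a\psi\le-9/64$ whenever $|b|\ge1$ and $|a|\le2$.

Set $R=224\varepsilon/L$. Let $Ra_t$ and $Rb_t$ be the real parts of the first and last coordinates of $x$ in link $t$, and let $b_0=1$. Define

$$\hat f(x)=16\varepsilon R\sum_{t=1}^k\psi(b_{t-1},a_t).$$

Each coordinate occurs in at most two terms, so $\nabla\hat f$ has Lipschitz constant at most $14\cdot16\varepsilon/R=L$. Also $\hat f(0)\le0$ and $\hat f\ge-3584k_0\varepsilon^2/L\ge-\Delta$. Thus Assumption 1 holds.

We claim that no feasible $x$ with $b_k=0$ is $\varepsilon$-stationary. Let $t$ be the first index with $|b_t|<1$, so that $|b_{t-1}|\ge1$.

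If $|a_t|\le2$, the derivative of the objective along the unit null vector of $B_t$ is at most

$$-16\varepsilon\cdot\frac9{64}\cdot\frac1{\sqrt3}<-\varepsilon .$$

If $|a_t|>2$, then $|a_t-b_t|>1$. The null vector has equal end entries, so block $t$ of $x$ is at distance at least $R/\sqrt2$ from $\ker B_t$. On this block the gradient of the data term has norm at least $LR/\sqrt2>158\varepsilon$, while that of $\hat f$ has norm at most $27\varepsilon$. This proves the claim.

*Step 4: the resisting oracle.* Let $\mathcal Y_j$ be the span of the first $j$ data coordinates. For $0\le j<D$, let $\mathcal X_j$ be the span of the chain coordinates up to and including the leftmost one occurring in row $j+1$ of $\hat B$. In case (b), add the coordinates of the first $j$ columns of $\hat E$. Let $\mathcal Z$ be the spare subspace. Bidiagonality and $\nabla\psi(0,a)=0$ give

$$\hat A(\mathcal X_j+\mathcal Z)\subset\mathcal Y_{j+1},\qquad\hat A^*\mathcal Y_j\subset\mathcal X_j,\qquad\nabla\hat f(\mathcal X_j+\mathcal Z)\subset\mathcal X_j . \tag{12}$$

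Moreover, $b_k=0$ on $\mathcal X_j+\mathcal Z$.

The instance is $A=U\hat AW^*$ and $f(x)=\hat f(W^*x)$, where $U,W$ are unitary and $W\mathcal C=\mathcal C$. We fix their columns as the method runs. At level $j$, the matrix $U$ is fixed on $\mathcal Y_j$, and $W$ is fixed on $\mathcal X_j$ and on the spare coordinates used so far. We start at level zero. Each new level supplies a data coordinate, at least one chain coordinate, and, in case (b), a constrained coordinate.

- For a product with $A$ or $A^*$, choose the columns of the next level so that the query lies in the span of the fixed columns. Then advance one more level arbitrarily. By (12), the answer is determined.
- For a denoiser call, only the unconstrained part of the query matters. Bring it into the span of the fixed columns using a spare coordinate, if at least two remain. Otherwise use the next level. Again the answer is determined.
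- Use a remaining spare coordinate for the output, which must lie in $\mathcal C$.

The final level is at most $2n+m$. It is at most $2n$ if there are $m+1$ spare coordinates. If it is below $D$, complete $U$ and $W$ arbitrarily. All answers agree with the resulting instance, and the output has $b_k=0$, contradicting Step 3.

Hence $2n+m\ge D$, and $2n\ge D$ under the stronger assumption on $N_0$.

*Step 5: denoiser calls.* Fix an operator with the prescribed singular values, with zero constrained columns in case (b). Then $\dim(\ker A\cap\mathcal C)\ge T\ge2k_0$. Inside this space, use $k_0$ links of one coordinate each, so that $a_t=b_t$, together with $k_0$ spare coordinates. Step 3 still applies.

Rotate only this space, so that products reveal nothing about $f$. Assign the new component of each denoiser query, and of the output, to a spare coordinate. Each call reveals at most one more link. If $m<k_0$, the output has $b_{k_0}=0$ and is not $\varepsilon$-stationary. Thus $m\ge k_0$. $\blacksquare$
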